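\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SML}{\Sigma_{\mathrm{ML}}}
\newcommand{\SLS}{\Sigma_{\mathrm{LS}}}

\title{\bf Efficiency Bounds for Drift Estimation\\ in the Ergodic Double Heston Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nine drift parameters of the ergodic double Heston model can be estimated from a
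continuous record by maximum likelihood or by conditional least squares. We ask how much the
first method can gain over the second. Suppose that the smaller Feller index $\nu$ of the two
variance factors exceeds one. For every linear function of the five variance parameters, we
prove that the ratio of the asymptotic variances is at most $(\nu+1)/(\nu-1)$, whatever the
coupling between the factors. This value is attained. For all nine parameters, the bound is
multiplied by $(1-\varrho^2)^{-1}$, where $\varrho^2$ is a weighted mean of the squared
correlations. At interior parameter values no estimator gains more, in the local asymptotic
minimax sense. For uncorrelated noises and $\nu\geq2$, the same sharp matrix inequality holds
with any number of interacting factors.
\end{abstract}

\section{Introduction}

Let $Z=(Y^{(1)},Y^{(2)},X)^\top$ be the affine diffusion on $[0,\infty)^2\times\R$ given by
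\begin{equation}\label{model}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\diag(\sigma_1)S(Y_t)\,\dd B_t,\\[1mm]
\dd X_t=(m-\kappa^\top Y_t-\theta X_t)\,\dd t
 +\sigma_2^\top S(Y_t)(\rho\,\dd B_t+\bar\rho\,\dd W_t).
\end{cases}
\end{equation}
Here $B$ and $W$ are independent planar Brownian motions, $S(y)=\diag(\sqrt{y_1},\sqrt{y_2})$,
and the vectors $\sigma_i=(\sigma_{i1},\sigma_{i2})^\top$ have positive entries. The matrix
$\rho$ is diagonal with $|\rho_{jj}|<1$, and $\bar\rho=(I_2-\rho^2)^{1/2}$. The matrix $b$ is
lower triangular with $b_{21}\leq0$, while $m\in\R$ and $\kappa\in\R^2$. The initial value is
fixed, with $Y_0\in(0,\infty)^2$. We assume throughout that
\begin{equation}\label{H}
b_{11},b_{22},\theta>0,\qquad \nu:=\min_j\nu_j>1,\quad\text{where }\nu_j:=2a_j/\sigma_{1j}^2 .
\end{equation}
The diffusion coefficients are known, and
$\tau=(a_1,b_{11},a_2,b_{21},b_{22},m,\kappa_1,\kappa_2,\theta)^\top$ is estimated from
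$(Z_t)_{t\leq T}$. We call its first five coordinates the variance parameters.

Christoffersen et al.~\cite{CHJ} added a second variance factor to the model of
Heston~\cite{Heston}. The ergodic version \eqref{model}, in which the first factor feeds the
second, is due to Ben Alaya, Dahbi and Fathallah~\cite{BDF}. Under \eqref{H}, they prove that
the maximum likelihood estimator (MLE) and the conditional least squares estimator (CLSE) are
asymptotically normal, with covariance matrices that we denote by $\SML$ and $\SLS$. They
compare the two methods by simulation, and report much smaller errors for the MLE. This raises
the question of how large the ratio
\[
\mathcal R(\ell):=\frac{\ell^\top\SLS\,\ell}{\ell^\top\SML\,\ell},\qquad \ell\in\R^9\setminus\{0\},
\]
can be, and hence of how far any estimator can improve on their CLSE.

With one variance factor, both methods have been studied extensively. We refer to
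\cite{OR,BK} for the Cox--Ingersoll--Ross (CIR) process, to \cite{BP,BeP} for the Heston model,
and to \cite{BDLP,BoP,BDF1,BDF2} for its mean-reverting extensions. Du Roy de
Chaumaray~\cite{dRC} compares the asymptotic variances of a weighted least squares estimator
and of the MLE. For the CIR process such comparisons reduce to computations with the gamma
distribution. For \eqref{model} with $b_{21}<0$, no closed form of the stationary density is
available, and $\SML$ depends on inverse moments of this density. The Kantorovich-type bounds
for least squares \cite{BW,Knott} give no information, because they depend on the ratio of the
largest to the smallest noise variance, which is infinite here. We know of no earlier bound on
$\mathcal R$ that is uniform in the coupling.

This paper makes three contributions. First, under \eqref{H} we prove that
\begin{equation}\label{intro}
1\leq\mathcal R(\ell)\leq\frac{\nu+1}{\nu-1}\cdot\frac1{1-\varrho^2},\qquad
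\varrho^2:=\frac{\sum_j\rho_{jj}^2\sigma_{2j}^2\,(b^{-1}a)_j}{\sum_j\sigma_{2j}^2\,(b^{-1}a)_j}
\leq\max_j\rho_{jj}^2 .
\end{equation}
The second factor is absent when $\ell$ involves only the variance parameters
(Theorem~\ref{main}). The proof rests on two inequalities for the stationary distribution. If
$g$ is a centered affine function of $Z$, and $v$ is a nonzero combination of $Y^{(1)}$ and
$Y^{(2)}$ with non-negative coefficients, then
\begin{align}
\min_{x\in\R}\E\bigl(v\,(g-x)^2\bigr)&\leq\frac{\nu+1}{\nu}\,\E(v)\,\E(g^2),\label{B}\\
\E\bigl(g^2/v\bigr)&\leq\frac{\nu}{\nu-1}\,\frac{\E(g^2)}{\E(v)} .\label{A}
\end{align}
Both are equalities when $v$ has a gamma distribution with shape $\nu$ and $g=v-\E(v)$.

Second, we show that the first factor in \eqref{intro} cannot be replaced by a smaller function
of $\nu$, nor the second by a smaller function of $\varrho$ (Proposition~\ref{sharp}). For the
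variance parameters, and for all parameters when $\rho=0$, the bound is the exact worst case
for each $\nu>1$. For a prescribed pair $(\nu,\varrho)$ with $\varrho>0$, we determine the worst
case only up to the factor $1-\varrho^2/(\nu+1)$. When $b_{21}<0$, we deduce a local minimax
lower bound for every estimator in terms of $\SLS$, a matrix built from moments of order at
most three (Theorem~\ref{minimax}).

Third, when $\rho=0$ and $\nu\geq2$, we obtain the same constant $(\nu+1)/(\nu-1)$ for any
number of factors, with coupling allowed in all directions (Theorem~\ref{many}).

Section~2 fixes the notation and recalls the two covariance matrices. Section~3 derives
differential identities for cumulants. Sections~4 and~5 prove \eqref{B} and \eqref{A}.
Section~6 contains the statistical results, and Section~7 treats more factors. Section~8
evaluates the bounds in the simulation setting of~\cite{BDF}, and Section~9 concludes. A
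geometric lemma and the minimax theorem are given in the appendix.

\section{Preliminaries}

We write $e_j$ for the canonical basis vectors and $\preceq$ for the order on symmetric
matrices. Let $Z_\infty$ have the stationary distribution. For a function $\varphi$ of
$z=(y,x)$, we abbreviate $\E(\varphi(Z_\infty))$ to $\E(\varphi)$ and put
$\|\varphi\|^2=\E(\varphi^2)$. In particular $\E(y)=b^{-1}a$.

The drift of $Z$ is $\Lambda(z)\tau$, where $\Lambda(z)$ is the $3\times9$ block diagonal matrix
with blocks $(1,-y_1)$, $(1,-y_1,-y_2)$ and $(1,-y_1,-y_2,-x)$. We denote by
$\cL_1\subset\cL_2\subset\cL_3$ the spaces of functions spanned by these blocks. With
$\gamma_j=\rho_{jj}\sigma_{2j}/\sigma_{1j}$, the diffusion matrix is
\begin{equation}\label{chol}
\mathrm R=\mathrm P\diag(v_1,v_2,v_3)\mathrm P^\top,\qquad
\mathrm P=\begin{bmatrix}1&0&0\\0&1&0\\\gamma_1&\gamma_2&1\end{bmatrix},
\end{equation}
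where $v_1=\sigma_{11}^2y_1$, $v_2=\sigma_{12}^2y_2$ and
$v_3=\sum_j\bar\rho_{jj}^2\sigma_{2j}^2y_j$. The MLE and the CLSE are
\[
\hat\tau_T=\Bigl(\int_0^T\Lambda^\top\mathrm R^{-1}\Lambda\,\dd t\Bigr)^{-1}
\int_0^T\Lambda^\top\mathrm R^{-1}\dd Z_t,\qquad
\check\tau_T=\Bigl(\int_0^T\Lambda^\top\Lambda\,\dd t\Bigr)^{-1}\int_0^T\Lambda^\top\dd Z_t,
\]
with integrands evaluated at $Z_t$. By \cite[Theorems 6.3 and 7.2]{BDF}, under \eqref{H} the
vectors $\sqrt T(\hat\tau_T-\tau)$ and $\sqrt T(\check\tau_T-\tau)$ converge in distribution to
centered normal vectors with covariance matrices
\begin{equation}\label{cov}
\SML=\bigl[\E(\Lambda^\top\mathrm R^{-1}\Lambda)\bigr]^{-1},\qquad
\SLS=G^{-1}\E(\Lambda^\top\mathrm R\Lambda)G^{-1},\qquad G=\E(\Lambda^\top\Lambda).
\end{equation}

\begin{remark}\label{decor}
Let $\tilde X=X-\gamma^\top Y$. The pair $(Y,\tilde X)$ solves \eqref{model} with $\rho=0$ and with
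$(m,\kappa,\sigma_2)$ replaced by
$(m-\gamma^\top a,\ \kappa-b^\top\gamma+\theta\gamma,\ \bar\rho\sigma_2)$. This change of variables
preserves $Y$ and the space of affine functions. It therefore suffices to prove \eqref{B} and
\eqref{A} for $\rho=0$.
\end{remark}

By the \emph{$d$-factor model} we mean \eqref{model} with $\rho=0$ and with $Y$, $B$, $W$ of
dimension $d$. In this model $b$ is any $d\times d$ matrix with non-positive off-diagonal entries
whose eigenvalues have positive real parts. We still assume $\theta>0$, $\sigma_{ij}>0$ and
$\nu=\min_j\nu_j>1$. Sections~3, 4 and~7 are written for this model.

\section{Cumulants of the stationary distribution}

This section describes how the first three cumulants of $Z_\infty$ change under exponential
tilting. A vector $g\in\R^{d+1}$ is identified with the function $z\mapsto g^\top z$. Put
$\U=[0,\infty)^d\times\{0\}$, $c_j=\sigma_{1j}^2/2$ and $\alpha=(a^\top,m)^\top/\nu$, so that
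$\alpha_j\geq c_j$ for $j\leq d$. For $j\leq d$, define
\[
\Gamma_j(f,g)=c_jf_jg_j+\tfrac12\sigma_{2j}^2f_{d+1}g_{d+1},\qquad
F_j(u)=\sum_{i=1}^db_{ij}u_i+\kappa_ju_{d+1}+\Gamma_j(u,u),
\]
and let $F_{d+1}(u)=\theta u_{d+1}$. Sums without limits run from $1$ to $d$.

The \emph{orbit} of $u\in\mathbb C^{d+1}$ is the solution $(u(t))_{t\leq0}$ of the Riccati system
$\dot u=F(u)$, $u(0)=u$. The origin is exponentially stable as $t\to-\infty$, so its basin of
attraction $\mathcal B$ is open and
\[
\Phi(u):=\int_{-\infty}^0\alpha^\top u(t)\,\dd t
\]
is holomorphic on $\mathcal B$. An orbit that starts in $\U$ stays in $\U$ and is dominated by the
solution of the linearized system. Hence $\U\subset\mathcal B$. The Fourier--Laplace transform of
the stationary distribution is
\[
\E\bigl(e^{-u^\top Z_\infty}\bigr)=e^{-\nu\Phi(u)}\qquad(u\in\mathcal B,\ \operatorname{Re}u\in\U);
\]
see \cite[Proposition 4.1]{BDF} for \eqref{model}, and \cite{GK,JKR} for general $d$. For real
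$u\in\mathcal B$, define the multilinear forms
\[
\psi=\Phi'(u),\qquad C=-\Phi''(u),\qquad Q=\Phi'''(u),
\]
and write $\psi_j=\psi(e_j)$ and $C_{ij}=C(e_i,e_j)$. When $u\in\U$, the forms $\nu\psi$, $\nu C$
and $\nu Q$ are the first three cumulants of the stationary distribution tilted by
$e^{-u^\top z}$. We apply $C$ and $Q$ to affine functions through their linear parts.

For a vector $f(t)$ depending on time along an orbit, put $Df=\dot f-F'(u(t))f$. We say that $f$
is \emph{transported} if $Df=0$. A transported vector tends to zero exponentially as
$t\to-\infty$. Since
\begin{equation}\label{Fe}
F'(u)e_j=(b_{jj}+2c_ju_j)e_j+\sum_{l\neq j}b_{jl}e_l\qquad(j\leq d),
\end{equation}
with $b_{jl}\leq0$, a transported vector with $f(0)\in\U$ stays in $\U$ for $t\leq0$.

\begin{lemma}\label{transport}
Along a real orbit in $\mathcal B$, let $f$ be differentiable and let $g$ be transported. Then
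\begin{align*}
\tfrac{\dd}{\dd t}\psi(f)&=\psi(Df)+\alpha^\top f,\\
\tfrac{\dd}{\dd t}C(f,g)&=C(Df,g)+2\sum_j\Gamma_j(f,g)\psi_j,\\
\tfrac{\dd}{\dd t}Q(f,g,g)&=Q(Df,g,g)
+\sum_j\bigl[4\Gamma_j(f,g)C(e_j,g)+2\Gamma_j(g,g)C(e_j,f)\bigr].
\end{align*}
\end{lemma}

\begin{proof}
The definition of $\Phi$ gives
\begin{equation}\label{pde}
\Phi'(u)F(u)=\alpha^\top u .
\end{equation}
Differentiate this identity in the direction $f$, and then once and twice in the direction $g$.
The formulas follow from the chain rule, since $F''(f,g)=2\sum_j\Gamma_j(f,g)e_j$ and $F'''=0$.
\end{proof}

\begin{lemma}\label{positive}
At every real $u\in\mathcal B$, the form $C$ is positive definite, and $\psi_j>0$ and
$C_{ij}\geq0$ for $i,j\leq d$. If $v\in\U$ and $v(t)$ is its transport, then
\begin{equation}\label{Omega}
\Omega(v):=\psi(v)^2-C(v,v)
=2\int_{-\infty}^0\sum_{i,j}(\alpha_i-c_i\mathbf 1_{i=j})\,v_i(t)v_j(t)\,\psi_j(u(t))\,\dd t\geq0 .
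\end{equation}
\end{lemma}

\begin{proof}
Integrating Lemma~\ref{transport} for transported vectors gives
\begin{equation}\label{integrated}
\psi(f)=\int_{-\infty}^0\alpha^\top f(t)\,\dd t,\qquad
C(f,g)=2\int_{-\infty}^0\sum_j\Gamma_j(f(t),g(t))\,\psi_j(u(t))\,\dd t .
\end{equation}
This proves the first assertions. By the same lemma, the derivative of
$\psi(v(t))^2-C(v(t),v(t))$ is twice the sum in \eqref{Omega}.
\end{proof}

For $v\in\U\setminus\{0\}$, the function $s\mapsto e^{\Phi(sv)}$ is thus strictly increasing and
convex. It tends to infinity, so $v^\top Z_\infty>0$ almost surely.

\section{A weighted variance inequality}

We prove \eqref{B} by a maximum principle along the orbits. Put $\hat e_0=0$ and
$\hat e_j=e_j/\psi_j$ for $1\leq j\leq d$. By \eqref{Omega}, these vectors lie in the unit ball of
the scalar product $C$. Their convex hull is $\{v\in\U:\psi(v)\leq1\}$. Relation \eqref{Fe} and
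the first formula of Lemma~\ref{transport} give, for $j\geq1$,
\begin{equation}\label{De}
D\hat e_j=-k_j\hat e_j+\sum_{0\leq l\leq d,\ l\neq j}q_{jl}(\hat e_l-\hat e_j),
\end{equation}
where $k_j=c_j/\psi_j>0$, $q_{j0}=(\alpha_j-c_j)/\psi_j\geq0$, and
$q_{jl}=-b_{jl}\psi_l/\psi_j\geq0$ for $l\geq1$.

\begin{proposition}\label{propB}
In the $d$-factor model, at every $u\in\U$, we have
\begin{equation}\label{Bcum}
Q(v,g,g)-C(v,g)^2\leq C(g,g)
\end{equation}
for all $g\in\R^{d+1}$ and all $v\in\U$ with $\psi(v)\leq1$. In particular, \eqref{B} holds.
\end{proposition}

\begin{proof}
\textbf{Step 1}: Fix a point of $\U$, and let $\mathcal O$ be the union of its orbit and the
origin. This set is compact and contains the orbit of each of its points. Let $\Theta$ be the
maximum of the left-hand side of \eqref{Bcum} over $u\in\mathcal O$, over the convex combinations
$v=\sum_{j=0}^dp_j\hat e_j$, and over the vectors $g$ with $C(g,g)=1$. Suppose that $\Theta>1$, and
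let $(u,p,g)$ be a maximizer. Then $v\neq0$. Put
\[
\mu=C(v,g),\qquad \cE(f)=Q(f,g,g)-2\mu C(f,g).
\]
The linear form $\cE$ is the derivative, with respect to $v$, of the maximized function. It
therefore attains its maximum over the convex hull at $v$, where it equals $\Theta-\mu^2$. Thus
$\cE(\hat e_l)\leq\Theta-\mu^2$ for all $l$, with equality when $p_l>0$. By \eqref{De},
\begin{equation}\label{EDv}
\cE\Bigl(\sum_jp_jD\hat e_j\Bigr)\leq-(\Theta-\mu^2)\sum_jp_jk_j .
\end{equation}

\textbf{Step 2}: Follow the orbit of $u$, keeping $p$ fixed and transporting $g$. The function
\[
J(t)=Q(v,g,g)-C(v,g)^2-\Theta\,C(g,g)
\]
is non-positive for $t\leq0$ and vanishes at $0$. Hence $J'(0)\geq0$. On the other hand,
Lemma~\ref{transport} gives
\[
J'(0)=\cE(Dv)+\sum_j\Bigl[4c_jp_jg_j\,C(\hat e_j-v,g)
-2\psi_j\Gamma_j(g,g)\bigl(\Theta-C(\hat e_j,v)\bigr)\Bigr].
\]
We have $C(\hat e_j,v)\leq1<\Theta$ and $\Gamma_j(g,g)\geq c_jg_j^2$. Completing the square in
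$g_j$, we find that the $j$th bracket is at most
\[
p_jk_j\,\frac{2p_j\,C(\hat e_j-v,g)^2}{\Theta-C(\hat e_j,v)}\leq p_jk_j(1-\mu^2).
\]
The last inequality is Lemma~\ref{geom} of the appendix, applied to the scalar product $C$ with
$e=\hat e_j$ and $p=p_j$. Together with \eqref{EDv}, this yields
$J'(0)\leq(1-\Theta)\sum_jp_jk_j<0$, a contradiction. This proves \eqref{Bcum}.

\textbf{Step 3}: Take $u=0$ and normalize $v$ by $\psi(v)=1$, that is, $\E(v)=\nu$. For centered
$g$, we have $\E(g^2)=\nu C(g,g)$ and
\begin{equation}\label{minid}
\min_x\E\bigl(v(g-x)^2\bigr)=\E(vg^2)-\frac{\E(vg)^2}{\E(v)}
=\nu\bigl[\nu C(g,g)+Q(v,g,g)-C(v,g)^2\bigr].
\end{equation}
Thus \eqref{Bcum} implies \eqref{B}.
\end{proof}

\section{An inverse moment inequality}

This section proves \eqref{A}, and here we use the triangular structure of \eqref{model}. We take
$\rho=0$. Rescaling the two factors and time does not change $\nu_1$ and $\nu_2$, so we may assume
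that
\[
c_1=b_{11}=:r,\qquad c_2=b_{22}=1 .
\]
Put $\beta=-b_{21}\geq0$ and $n_j=\nu_j/\nu\geq1$. Then $\alpha_1=rn_1$ and $\alpha_2=n_2$. Points of
$\U$ are written $(u_1,u_2)$. The argument depends on the functions
\begin{equation}\label{chi}
\chi_j:=\psi_j-\frac{C_{jj}}{\psi_j}=\partial_j\log\bigl(\psi_je^{\Phi}\bigr),
\end{equation}
which are non-negative by \eqref{Omega}.

The transport of $e_1$ has the form $f=w(t)e_1$. It satisfies $\frac{\dd}{\dd t}\psi(f)=rn_1w$ and
$\frac{\dd}{\dd t}C(f,f)=2rw\,\psi(f)$. Integrating from $-\infty$, we obtain
\begin{equation}\label{C11}
C_{11}=\psi_1^2/n_1\quad\text{on }\U .
\end{equation}
There is no such identity for the second factor, and the next lemma takes its place.

\begin{lemma}\label{mono}
If $u_1\geq0$ and $0\leq u_2\leq s$, then
$u_2(1+u_2)\,\chi_2(u_1,u_2)\leq s(1+s)\,\chi_2(0,s)$.
\end{lemma}

\begin{proof}
\textbf{Step 1}: Relation \eqref{C11} says that $\partial_1(1/\psi_1)=1/n_1$. Since also
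$\partial_1\psi_2=\partial_2\psi_1$, there are smooth functions $U>0$ and $\pi$ on $[0,\infty)$ such
that
\[
\psi_1(u_1,s)=\frac{n_1}{u_1+U(s)},\qquad \psi_2(u_1,s)=\pi(s)+\frac{n_1U'(s)}{u_1+U(s)} .
\]
We have $U'\geq0$ because $C_{12}\geq0$. Equation \eqref{pde} reads
\[
\bigl(ru_1(1+u_1)-\beta s\bigr)\psi_1+s(1+s)\psi_2=rn_1u_1+n_2s .
\]
Write $u_1(1+u_1)=(u_1+U)(u_1+1-U)+U(U-1)$ and compare both sides as rational functions of $u_1$.
This gives $s(1+s)U'=\beta s-rU(U-1)$ and $s(1+s)\pi=n_2s+rn_1(U-1)$. In particular $U(0)=1$.
The function $\delta=r(U-1)/s$ is therefore smooth and non-negative, and
\begin{equation}\label{ode}
(1+s)U'=\beta-U\delta,\qquad(1+s)\pi=n_2+n_1\delta,\qquad s\delta'=rU'-\delta .
\end{equation}

\textbf{Step 2}: We show that $\delta'\leq0$. By \eqref{ode},
\[
\eta:=s(1+s)\delta'=r\beta-(r+1+s)\delta-s\delta^2,\qquad
\eta'=-(r+1+s+2s\delta)\delta'-\delta-\delta^2 .
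\]
Thus $\eta(0)=0$, and $\eta'\leq0$ wherever $\eta>0$. Hence $\eta\leq0$. Differentiating the first
relation in \eqref{ode} now gives $(1+s)U''\geq-(1+\delta)U'$. Since $(1+s)\pi\geq1+\delta$, we
conclude that
\begin{equation}\label{signs}
\pi'\leq0,\qquad U''+\pi U'\geq0,\qquad sU'\leq U-1 .
\end{equation}

\textbf{Step 3}: We show that $\chi_2$ is non-increasing in $u_1$. Fix $s$, and put
$\zeta=1/(u_1+U)$ and $\omega=U'\zeta$. Then $\psi_2=\pi+n_1\omega$ and
$C_{22}=-\pi'-n_1U''\zeta+n_1\omega^2$. A differentiation gives
\[
\frac{\psi_2^2}{n_1}\,\frac{\partial\chi_2}{\partial\zeta}
=U'\bigl(\psi_2^2-2\omega\psi_2+n_1\omega^2-\pi'\bigr)+\pi U'' .
\]
The expression in parentheses is at least $(\psi_2-\omega)^2\geq\pi^2$, because $n_1\geq1$. So the
right-hand side is at least $\pi(\pi U'+U'')\geq0$. As $\zeta$ decreases with $u_1$, the claim
follows.

\textbf{Step 4}: It remains to show that $s(1+s)\chi_2(0,s)$ is non-decreasing. Put
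\[
A=\frac{n_1\beta}{U},\qquad \Delta=A-\frac{(1+s)U'}{U}=\Bigl(1-\frac1{n_1}\Bigr)A+\delta .
\]
The two expressions show that $0\leq\Delta\leq A$. By \eqref{ode}, we have
$(1+s)\psi_2(0,s)=n_2+A$. Since $(1+s)A'=-A(A-\Delta)$, it follows that
\[
(1+s)\chi_2(0,s)=n_2-1+\frac{A(n_2+\Delta)}{n_2+A}.
\]
If $\beta=0$, then $A=0$ and we are done. Otherwise, \eqref{signs} gives $sA'\geq-A$ and
\eqref{ode} gives $s\delta'\geq-\delta$. Hence $s\Delta'\geq-\Delta$, and
\[
s\frac{\dd}{\dd s}\log\frac{sA(n_2+\Delta)}{n_2+A}
\geq1-\frac{n_2}{n_2+A}-\frac{\Delta}{n_2+\Delta}
=\frac{A}{n_2+A}-\frac{\Delta}{n_2+\Delta}\geq0 .\qedhere
\]
\end{proof}

We use this monotonicity to bound the third cumulant from below. Define
\[
N_j(g):=Q(e_j,g,g)-\frac{2C(e_j,g)^2}{\psi_j}
=\min_{\mu\in\R}\bigl[Q(e_j,g,g)-4\mu C(e_j,g)+2\mu^2\psi_j\bigr].
\]

\begin{lemma}\label{third}
For $j\in\{1,2\}$, $s>0$ and $g\in\R^3$, we have $N_j(g)\geq-\chi_j\,C(g,g)$ at the point $u=se_j$.
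\end{lemma}

\begin{proof}
Transport $g$ along an orbit in $\U$. Let $f=w(t)e_j$, where $\dot w=(b_{jj}+2c_ju_j)w$ and
$w(0)=1$, and put $\mu(t)=C(e_j,g)/\psi_j$. In the last formula of Lemma~\ref{transport}, the terms
$\Gamma_l(g,g)C(e_l,f)$ are non-negative, and $\Gamma_j(g,g)\geq c_jg_j^2$. Therefore
\begin{equation}\label{dN}
\frac{\dd}{\dd t}\bigl(wN_j(g)\bigr)\geq
2w\bigl[\alpha_j\mu^2-2c_j\mu g_j\psi_j+c_jg_j^2C_{jj}\bigr]
+\bigl[Q(Df,g,g)-4\mu C(Df,g)+2\mu^2\psi(Df)\bigr].
\end{equation}
Moreover, $wN_j(g)\to0$ as $t\to-\infty$.

For $j=1$, we have $Df=0$. By \eqref{C11}, the first bracket equals
$r(n_1\mu-g_1\psi_1)^2/n_1$. Hence $N_1\geq0$ at every point of $\U$, which proves the claim in
this case.

For $j=2$, we have $Df=\beta we_1$, so the second bracket is at least $\beta wN_1(g)\geq0$. Since
$\alpha_2\geq c_2=1$, the first bracket is at least
$g_2^2(C_{22}-\psi_2^2)=-\chi_2g_2^2\psi_2$. Now take the orbit of $se_2$. From
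$\dot u_2=u_2(1+u_2)$ we get $u_2(t)\leq s$ and $w=u_2(1+u_2)/(s(1+s))$. Lemma~\ref{mono} then
gives $w(t)\chi_2(u(t))\leq\chi_2(0,s)$. Consequently,
\[
\frac{\dd}{\dd t}\bigl(wN_2(g)\bigr)\geq-2\chi_2(0,s)\,g_2^2\psi_2
\geq-\chi_2(0,s)\,\frac{\dd}{\dd t}C(g,g).
\]
Integration over $(-\infty,0]$ completes the proof.
\end{proof}

\begin{proposition}\label{propA}
In the model \eqref{model} under \eqref{H}, inequality \eqref{A} holds.
\end{proposition}

\begin{proof}
By homogeneity and the convexity of $v\mapsto1/v$, it suffices to take $v=y_j$. Below, $\Phi$ and
its derivatives are evaluated at $se_j$. Put
\[
\lambda(s)=\frac{\E(ge^{-sv})}{\E(ve^{-sv})},\qquad g^s=g-\lambda(s)v,\qquad V(s)=C(g^s,g^s).
\]
Then $\lambda(0)=0$, and $g^s$ is centered under the tilted distribution. Differentiating this
centering condition gives $\lambda'=-C(e_j,g^s)/\psi_j$. Hence
$V'=-N_j(g^s)\leq\chi_jV$, by Lemma~\ref{third}. In view of \eqref{chi},
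\begin{equation}\label{Vs}
V(s)\leq\frac{V(0)}{\psi_j(0)}\,\psi_je^{\Phi}=\frac{\E(g^2)}{\E(v)}\,\psi_je^{\Phi}.
\end{equation}
A direct differentiation also shows that
\[
\E(g^2e^{-sv})=\E\bigl((g^s)^2e^{-sv}\bigr)-\frac{\dd}{\dd s}\Bigl[\lambda(s)^2\,\E(ve^{-sv})\Bigr].
\]
The first term on the right equals $\nu e^{-\nu\Phi}V(s)$. The quantity in square brackets is
non-negative and vanishes at $s=0$. We integrate over $[0,s_0]$ and let $s_0\to\infty$. Using
\eqref{Vs} and $\psi_j=\dd\Phi/\dd s$, we obtain
\[
\E(g^2/v)=\int_0^\infty\E(g^2e^{-sv})\,\dd s
\leq\nu\,\frac{\E(g^2)}{\E(v)}\int_0^\infty e^{-(\nu-1)\Phi}\psi_j\,\dd s
=\frac{\nu}{\nu-1}\,\frac{\E(g^2)}{\E(v)} .\qedhere
\]
\end{proof}

\section{Efficiency of conditional least squares estimation}

We return to \eqref{model} with arbitrary correlations, and first put the two asymptotic variances
in comparable forms. The map $\ell\mapsto f=\Lambda G^{-1}\ell$ is a bijection from $\R^9$ onto
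$\cL=\cL_1\times\cL_2\times\cL_3$, with inverse $\ell=\E(\Lambda^\top f)$. By \eqref{cov},
\[
\ell^\top\SLS\ell=\E(f^\top\mathrm Rf),\qquad
\ell^\top\SML\ell=\max_{\xi\in\R^9}\bigl(2\ell^\top\xi-\xi^\top\SML^{-1}\xi\bigr)
=\max_{g\in\cL}\E\bigl(2f^\top g-g^\top\mathrm R^{-1}g\bigr).
\]
The matrix $\mathrm P$ of \eqref{chol} maps $\cL$ onto itself. With
$h=\mathrm P^\top f=(f_1+\gamma_1f_3,\,f_2+\gamma_2f_3,\,f_3)^\top$, we therefore get
\begin{equation}\label{variational}
\ell^\top\SLS\ell=\sum_{i=1}^3\E(v_ih_i^2),\qquad
\ell^\top\SML\ell=\sum_{i=1}^3M_i,\qquad M_i:=\max_{g\in\cL_i}\E\bigl(2h_ig-g^2/v_i\bigr).
\end{equation}
Let $\cL_i^0$ be the space of centered elements of $\cL_i$, and put $I_i=\E(v_ih_i)^2/\E(v_i)$.
Since $v_i\in\cL_i$, we have $\cL_i=\R v_i\oplus\cL_i^0$, and this sum is orthogonal for the weight
$1/v_i$. Hence
\begin{equation}\label{split}
\E(v_ih_i^2)=I_i+\min_x\E\bigl(v_i(h_i-x)^2\bigr),\qquad
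M_i=I_i+\max_{g\in\cL_i^0}\E\bigl(2h_ig-g^2/v_i\bigr).
\end{equation}

\subsection{Comparison with the MLE}

\begin{theorem}\label{main}
Consider the model \eqref{model} under \eqref{H}. Then
\[
\SML\preceq\SLS\preceq\frac{\nu+1}{(\nu-1)(1-\varrho^2)}\,\SML .
\]
If the last four coordinates of $\ell$ vanish, then $\mathcal R(\ell)\leq(\nu+1)/(\nu-1)$ for every
value of $\rho$.
\end{theorem}

\begin{proof}
The left inequality is classical, and follows from $2h_ig-g^2/v_i\leq v_ih_i^2$. For the right one,
let $\Pi_i$ be the orthogonal projection onto $\cL_i^0$ for the norm $\|\cdot\|$. Relations
\eqref{split}, \eqref{B} and \eqref{A} give
\[
\E(v_ih_i^2)\leq I_i+\frac{\nu+1}{\nu}\,\E(v_i)\Var(h_i),\qquad
M_i\geq I_i+\frac{\nu-1}{\nu}\,\E(v_i)\,\|\Pi_ih_i\|^2 .
\]
We have $\Var(h_3)=\|\Pi_3h_3\|^2$. For $j\in\{1,2\}$, the function $h_j-\gamma_jh_3$ belongs to
$\cL_j$, so
\[
\Var(h_j)=\|\Pi_jh_j\|^2+\gamma_j^2\|(\Pi_3-\Pi_j)h_3\|^2
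\leq\|\Pi_jh_j\|^2+\gamma_j^2\|\Pi_3h_3\|^2 .
\]
Finally, $\gamma_1^2\E(v_1)+\gamma_2^2\E(v_2)+\E(v_3)=\E(v_3)/(1-\varrho^2)$. Therefore
\[
\ell^\top\SLS\ell\leq\sum_{i=1}^3I_i+\frac{\nu+1}{\nu}
\Bigl[\sum_{j=1}^2\E(v_j)\|\Pi_jh_j\|^2+\frac{\E(v_3)}{1-\varrho^2}\|\Pi_3h_3\|^2\Bigr].
\]
Comparing term by term with the lower bound for $\sum_iM_i$ proves the right inequality. If the
last four coordinates of $\ell$ vanish, then $h_3=0$ and the term containing $\varrho$ disappears.
\end{proof}

\begin{remark}
The loss due to the correlations can be avoided without weights. Compute the CLSE from the path of
$(Y,\tilde X)$ of Remark~\ref{decor}, and return to $\tau$ by the linear change of parameters given
there. By Theorem~\ref{main} with $\rho=0$, the asymptotic covariance matrix of this estimator is at
most $\frac{\nu+1}{\nu-1}\SML$, for all nine parameters.
\end{remark}

\subsection{Sharpness of the constants}

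We write $\mathcal R(a_1)$ and $\mathcal R(\theta)$ for the values of $\mathcal R$ at the
corresponding coordinate vectors. The first assertion below is an elementary computation for the CIR
process. Theorem~\ref{main} shows that, for the variance parameters, no coupling produces a larger
ratio at the same value of $\nu$.

\begin{proposition}\label{sharp}
Consider the model \eqref{model} under \eqref{H}.
\begin{enumerate}
\item[1)] At every parameter value, $\mathcal R(a_1)=(\nu_1+1)/(\nu_1-1)$.
\item[2)] At every parameter value, $\mathcal R(\theta)\geq(1-\min_j\rho_{jj}^2)^{-1}$.
\item[3)] For prescribed $\nu>1$ and $\varrho\in[0,1)$, the supremum of $\mathcal R(\ell)$ over
$\ell$ and over the coefficients of the model lies between
\[
\frac{\nu+1-\varrho^2}{(\nu-1)(1-\varrho^2)}\qquad\text{and}\qquad\frac{\nu+1}{(\nu-1)(1-\varrho^2)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
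1) After rescaling, $y_1$ has the gamma distribution with shape $\nu_1$ and scale one. The coordinate
$a_1$ corresponds to $f_2=f_3=0$ and $\E(y_1f_1)=0$. Up to a constant factor, this means
$h_1=y_1-\nu_1-1$. For $g=y_1-\nu_1$, we have
\begin{equation}\label{gamma}
\E(y_1h_1^2)=\nu_1(\nu_1+1),\qquad
\frac{\E(h_1g)^2}{\E(g^2/y_1)}=\frac{\nu_1^2}{\nu_1/(\nu_1-1)}=\nu_1(\nu_1-1).
\end{equation}
Since $I_1=0$, the assertion follows from \eqref{split}.

2) The coordinate $\theta$ corresponds to $f_1=f_2=0$ and $f_3\perp\cL_2$. Thus $M_1=M_2=0$ and
$\ell^\top\SML\ell\leq\E(v_3f_3^2)$. On the other hand, $\ell^\top\SLS\ell=\E(\mathrm R_{33}f_3^2)$
and $v_3\leq(1-\min_j\rho_{jj}^2)\mathrm R_{33}$.

3) Only the lower bound needs proof. Take $b_{21}=0$, $b_{jj}=c_j$ and $a_j=\nu c_j$. Then $y_1$ and
$y_2$ are independent gamma variables with shape $\nu$ and scale one. For small $\varepsilon>0$,
choose
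\[
\rho_{22}=0,\qquad\rho_{11}^2\sigma_{21}^2=\varrho^2,\qquad
\bar\rho_{11}^2\sigma_{21}^2=\varepsilon,\qquad\sigma_{22}^2=1-\varrho^2-\varepsilon .
\]
Choose $m$ and $\kappa$ so that $\tilde X$ has drift $-\theta\tilde X$. The stationary distribution is
then invariant under $\tilde x\mapsto-\tilde x$. Take $f=(\gamma_1,0,y_2-\nu-1)^\top$, so that
$h=(\gamma_1(y_2-\nu),0,y_2-\nu-1)^\top$. As $\varepsilon\to0$,
\[
\ell^\top\SLS\ell\longrightarrow\varrho^2\nu^2+(1-\varrho^2)\nu(\nu+1)=\nu(\nu+1-\varrho^2).
\]
We have $M_1=M_2=0$. By the symmetry, the maximum defining $M_3$ may be restricted to $\cL_2$. By
dominated convergence, it tends to the same maximum with $v_3=(1-\varrho^2)y_2$. In that limit the
function $y_1-\nu$ contributes nothing, by independence. So \eqref{gamma} gives
$M_3\to(1-\varrho^2)\nu(\nu-1)$.
\end{proof}

Assertion 1), with $\nu_1\leq\nu_2$ and $\rho=0$, shows that the first factor in \eqref{intro} cannot
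be lowered for any $\nu$. Assertion 2), with $\rho_{11}=\rho_{22}$ and $\nu\to\infty$, shows that the
second cannot be lowered for any $\varrho$.

\subsection{A lower bound for all estimators}

The comparison extends from the MLE to arbitrary estimators. We assume $b_{21}<0$, so that $\tau$ is
an interior point of the parameter set.

\begin{theorem}\label{minimax}
Consider the model \eqref{model} under \eqref{H}, with $b_{21}<0$. Let $\ell\in\R^9$, and let $S_T$
be any estimator of $\ell^\top\tau$ based on $(Z_t)_{t\leq T}$. Then
\[
\lim_{K\to\infty}\liminf_{T\to\infty}\ \sup_{|\tau'-\tau|\leq K/\sqrt T}
T\,\E_{\tau'}\bigl((S_T-\ell^\top\tau')^2\bigr)
\geq\frac{\nu-1}{\nu+1}\,(1-\varrho^2)\,\ell^\top\SLS\,\ell .
\]
The factor $1-\varrho^2$ may be omitted if the last four coordinates of $\ell$ vanish.
\end{theorem}

\begin{proof}
Both factors stay positive for all parameter values near $\tau$. By Girsanov's theorem, the
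log-likelihood ratio of $\tau+\xi/\sqrt T$ with respect to $\tau$ is
\[
\frac{\xi^\top\mathcal M_T}{\sqrt T}-\frac{\xi^\top\langle\mathcal M\rangle_T\,\xi}{2T},\qquad
\mathcal M_T=\int_0^T\Lambda^\top\mathrm R^{-1}(\dd Z_t-\Lambda\tau\,\dd t).
\]
By \cite[Section 6.2]{BDF}, $\langle\mathcal M\rangle_T/T\to\SML^{-1}$ almost surely, and
$\mathcal M_T/\sqrt T$ converges in distribution to $\mathcal N(0,\SML^{-1})$. Theorem~\ref{LAM} of the
appendix gives the lower bound $\ell^\top\SML\ell$, and Theorem~\ref{main} completes the proof.
\end{proof}

\section{Models with more factors}

Lemma~\ref{mono} is specific to two factors. For $\nu\geq2$, a log-convexity argument replaces it.
Consider the $d$-factor model, in which any prescribed set of off-diagonal entries of $b$ may be known
to vanish and all other drift coefficients are unknown. Write the drift as $\Lambda(z)\tau$, and define
$\SML$ and $\SLS$ by \eqref{cov}. Then \eqref{variational} and \eqref{split} hold with $d+1$ terms,
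with $h=f$, $v_j=\sigma_{1j}^2y_j$ and $v_{d+1}=\sum_j\sigma_{2j}^2y_j$. Each space $\cL_i$ contains
$1$, $v_i$ and $h_i$.

\begin{lemma}\label{lemF}
At $u=0$, we have $4C(v,g)^2\leq Q(v,g,g)+2C(g,g)$ for all $g$ and all $v\in\U$ with $\psi(v)=1$.
\end{lemma}

\begin{proof}
By convexity, it suffices to consider $v=\hat e_j$. Let $\Theta$ be the maximum of
$4C(\hat e_j,g)^2-Q(\hat e_j,g,g)$ over $1\leq j\leq d$ and $C(g,g)=1$. Suppose that $\Theta>2$, and let
$(j,g)$ be a maximizer. Put $\mu=C(\hat e_j,g)$ and $\cE(f)=Q(f,g,g)-8\mu C(f,g)$. For $0\leq l\leq d$,
\[
\cE(\hat e_l)\geq4C(\hat e_l,g)^2-\Theta-8\mu C(\hat e_l,g)\geq-\Theta-4\mu^2=\cE(\hat e_j).
\]
Hence $\cE(D\hat e_j)\geq k_j(\Theta+4\mu^2)$, by \eqref{De}. Transport $g$ along the constant orbit
$u=0$. The function $J(t)=Q(\hat e_j,g,g)-4C(\hat e_j,g)^2+\Theta C(g,g)$ is non-negative and vanishes at
$0$, so $J'(0)\leq0$. However, $C(\hat e_j,\hat e_j)\geq\mu^2$, and Lemmas~\ref{transport}
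and~\ref{positive} give
\[
J'(0)\geq k_j(\Theta+4\mu^2)-12c_j\mu g_j+2c_j\psi_j(\Theta+\mu^2)g_j^2
\geq k_j\Bigl(\Theta+4\mu^2-\frac{18\mu^2}{\Theta+\mu^2}\Bigr).
\]
This is positive, because $\Theta>2$ and $(2+4\mu^2)(2+\mu^2)-18\mu^2=4(1-\mu^2)^2$. We have reached a
contradiction.
\end{proof}

\begin{theorem}\label{many}
In the $d$-factor model, where $\rho=0$, suppose that $\nu\geq2$. Then
\[
\SML\preceq\SLS\preceq\frac{\nu+1}{\nu-1}\,\SML .
\]
The constant is the best possible for every $d$ and every $\nu\geq2$.
\end{theorem}

\begin{proof}
Fix $v\in\U$ and $g\in\R^{d+1}$, normalized so that $\psi(v)=C(g,g)=1$ at $u=0$.

\textbf{Step 1}: For $u\in\U$, we claim that $\Omega(v)$, evaluated at $u+xg$, is either identically
zero or log-convex in $x$ near $0$. Let $u^x(t)$ be the orbit of $u+xg$. The vector
$\eta=\partial_x^2u^x$ satisfies
\[
\eta(0)=0,\qquad D\eta=2\sum_j\Gamma_j(\partial_xu^x,\partial_xu^x)e_j\in\U .
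\]
By variation of constants, $-\eta(t)\in\U$ for $t\leq0$. So each $u^x_j(t)$ is concave in $x$.

Next, expand the transport of a vector of $\U$ in powers of the off-diagonal entries of $b$, using
\eqref{Fe}. Each coordinate becomes a mixture, with non-negative weights independent of $x$, of
functions
\[
\exp\Bigl(-\int2c_{i(t)}u^x_{i(t)}(t)\,\dd t\Bigr),
\]
where $i(\cdot)$ is a piecewise constant path of indices on a bounded interval. These functions are
log-convex in $x$. By \eqref{Omega} and the first formula in \eqref{integrated}, $\Omega(v)$ is obtained
from them by products and mixtures. Both operations preserve log-convexity, which proves the claim.

\textbf{Step 2}: Put $L(s,x)=\exp\bigl(x\E(g)-\nu\Phi(sv+xg)\bigr)$ and $\bar g=g-\E(g)$. Then
$\partial_x^2L(s,0)=\E(\bar g^2e^{-sv})$. With $\psi(v)$ and $\Omega(v)$ evaluated at $sv+xg$, we have
\begin{equation}\label{ibp}
(\nu-1)L=-\partial_s\Bigl(\frac{L}{\psi(v)}\Bigr)-\frac{L\,\Omega(v)}{\psi(v)^2}.
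\end{equation}
At $x=0$, the logarithms of $e^{-\Phi}$ and of $e^{-\Phi}/\psi(v)$ have non-negative second derivatives
in $x$. For the latter, this is \eqref{Bcum} applied to $v/\psi(v)$. Since $\nu\geq2$ and
\[
\frac{L\,\Omega(v)}{\psi(v)^2}
=e^{x\E(g)}\bigl(e^{-\Phi}\bigr)^{\nu-2}\Bigl(\frac{e^{-\Phi}}{\psi(v)}\Bigr)^2\Omega(v),
\]
this function has a non-negative second derivative at $x=0$. The same holds for $L/\psi(v)$.
Differentiate \eqref{ibp} twice at $x=0$, integrate over $[0,s_0]$, and let $s_0\to\infty$. This gives
\[
(\nu-1)\,\E(\bar g^2/v)\leq\partial_x^2\Bigl(\frac{L}{\psi(v)}\Bigr)(0,0)=\nu-\varsigma+\mu^2,
\]
where $\mu=C(v,g)$ and $\varsigma=Q(v,g,g)-\mu^2$ are computed at $u=0$. In particular, the expectation
defining $\SML$ is finite.

\textbf{Step 3}: Put $\varepsilon=1-\varsigma$, which is non-negative by \eqref{Bcum}.
Lemma~\ref{lemF} gives $\mu^2-\varsigma\leq2\varepsilon/3$. Using \eqref{minid} and
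$\E(\bar g^2)=\nu$, we obtain
\[
\frac{\E(\bar g^2/v)\,\min_x\E\bigl(v(\bar g-x)^2\bigr)}{\E(\bar g^2)^2}
\leq\frac{(\nu+2\varepsilon/3)(\nu+1-\varepsilon)}{\nu(\nu-1)}\leq\frac{\nu+1}{\nu-1}.
\]
The last inequality holds because $2(\nu+1)/3\leq\nu$. The left-hand side does not depend on the
normalizations of $v$ and $g$. In \eqref{split}, restrict the maximum to multiples of
$\bar g=h_i-\E(h_i)$. This gives $\E(v_ih_i^2)\leq\frac{\nu+1}{\nu-1}M_i$, an inequality that is
immediate when $h_i$ is constant. Summing over $i$ proves the upper bound, and the lower bound follows
as in Theorem~\ref{main}. When $b$ is known to be diagonal, \eqref{gamma} shows that the constant is
attained by the intercept of a factor with $\nu_j=\nu$.
\end{proof}

\section{Numerical illustration}

The simulations in \cite[Section 8]{BDF} use $a_1=a_2=1$, $\sigma_{11}=\sigma_{12}=0.1$ and
$\rho_{11}=\rho_{22}=0.8$. Thus $\nu=200$ and $\varrho=0.8$. Theorem~\ref{main} and
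Proposition~\ref{sharp} give the following ranges for the ratios of the CLSE to the MLE.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Parameters & Asymptotic variances & Asymptotic standard deviations\\
\hline
$a_1,b_{11},a_2,b_{21},b_{22}$ & $[1,\ 1.011]$ & $[1,\ 1.006]$\\
$m,\kappa_1,\kappa_2$ & $[1,\ 2.806]$ & $[1,\ 1.676]$\\
$\theta$ & $[2.777,\ 2.806]$ & $[1.666,\ 1.676]$\\
\hline
\end{tabular}
\end{center}

At $T=100$, each of the nine errors reported for the CLSE in \cite[Tables 1 and 2]{BDF} is more than
$24$ times the corresponding error of the MLE. A gap of this size cannot come from the limiting
distributions. It must be due to the finite horizon or to the numerical procedure, and \cite{BDF}
mentions discretization as a possible cause.

\section{Conclusion}

Under the strict Feller conditions, the asymptotic cost of using the CLSE instead of the MLE in the
ergodic double Heston model is bounded in terms of the smaller Feller index and the correlations alone.
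For the variance parameters, the worst ratio is exactly $(\nu+1)/(\nu-1)$. It is close to one for large
$\nu$, and it diverges as $\nu\downarrow1$. Two questions are not settled here: the exact worst ratio for
a prescribed $\varrho>0$, and the validity of Theorem~\ref{many} for $1<\nu<2$.

\appendix
\begin{center}\bf\Large Appendix\end{center}

We first prove the lemma used in Proposition~\ref{propB}.

\begin{Lemma}\label{geom}
In a Euclidean space, let $|e|\leq1$, $|e'|\leq1$ and $|g|=1$. Let $p\in[0,1]$ and $v=pe+(1-p)e'$. Then
\[
2p\,\langle e-v,g\rangle^2\leq\bigl(1-\langle v,g\rangle^2\bigr)\bigl(1-\langle e,v\rangle\bigr).
\]
\end{Lemma}

\begin{proof}
Add two orthogonal directions to the space, and use one to lengthen $e$ and the other to lengthen $e'$
until both are unit vectors. This preserves the scalar products with $g$ and does not decrease
$\langle e,v\rangle$. We may therefore assume that $|e|=|e'|=1$. Then
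\[
e=\cos\phi\,\epsilon_1+\sin\phi\,\epsilon_2,\qquad e'=\cos\phi\,\epsilon_1-\sin\phi\,\epsilon_2
\]
for some angle $\phi$ and orthonormal vectors $\epsilon_1,\epsilon_2$. With
$g_i=\langle g,\epsilon_i\rangle$, we have
\[
\langle e-v,g\rangle=2(1-p)g_2\sin\phi,\qquad1-\langle e,v\rangle=2(1-p)\sin^2\phi .
\]
By the Cauchy--Schwarz inequality,
$\langle v,g\rangle^2\leq g_1^2+(2p-1)^2g_2^2\leq1-4p(1-p)g_2^2$. These three relations give the result.
\end{proof}

We next recall the H\'ajek--Le Cam minimax theorem in the form used above; see
\cite[Theorem 3.11.5]{VW}.

\begin{Theorem}\label{LAM}
Let $\tau$ be an interior point of a parameter set in $\R^p$, and let $\mathcal I$ be positive definite.
Suppose that, under $\mathbb P^T_\tau$ and for every $\xi\in\R^p$,
\[
\log\frac{\dd\mathbb P^T_{\tau+\xi/\sqrt T}}{\dd\mathbb P^T_\tau}
=\xi^\top\Delta_T-\tfrac12\xi^\top\mathcal I\xi+o_{\mathbb P}(1),
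\]
where $\Delta_T$ converges in distribution to $\mathcal N(0,\mathcal I)$. Then, for all estimators $S_T$
and all $\ell\in\R^p$,
\[
\lim_{K\to\infty}\liminf_{T\to\infty}\ \sup_{|\tau'-\tau|\leq K/\sqrt T}
T\,\E_{\tau'}\bigl((S_T-\ell^\top\tau')^2\bigr)\geq\ell^\top\mathcal I^{-1}\ell .
\]
\end{Theorem}

\begin{thebibliography}{99}\small
\bibitem{BDLP} M. Barczy, L. D\"oring, Z. Li and G. Pap. Parameter estimation for a subcritical affine
two factor model. \emph{J. Statist. Plann. Inference} 151--152 (2014), 37--59.
\bibitem{BP} M. Barczy and G. Pap. Asymptotic properties of maximum likelihood estimators for Heston
models based on continuous time observations. arXiv:1310.4783.
\bibitem{BDF1} M. Ben Alaya, H. Dahbi and H. Fathallah. Asymptotic properties of $AD(1,n)$ model and its
maximum likelihood estimator. arXiv:2303.08467.
\bibitem{BDF2} M. Ben Alaya, H. Dahbi and H. Fathallah. On conditional least squares estimation for the
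$AD(1,n)$ model. arXiv:2406.07653.
\bibitem{BDF} M. Ben Alaya, H. Dahbi and H. Fathallah. Drift parameter estimation for an ergodic
extension of the double Heston model. arXiv:2501.17100.
\bibitem{BK} M. Ben Alaya and A. Kebaier. Asymptotic behavior of the maximum likelihood estimator for
ergodic and nonergodic square-root diffusions. \emph{Stoch. Anal. Appl.} 31 (2013), 552--573.
\bibitem{BeP} J. M. Benke and G. Pap. Local asymptotic quadraticity of statistical experiments connected
with a Heston model. arXiv:1501.03664.
\bibitem{BW} P. Bloomfield and G. S. Watson. The inefficiency of least squares. \emph{Biometrika} 62
(1975), 121--128.
\bibitem{BoP} B. Bolyog and G. Pap. On conditional least squares estimation for affine diffusions based
on continuous time observations. arXiv:1703.02376.
\bibitem{CHJ} P. Christoffersen, S. Heston and K. Jacobs. The shape and term structure of the index
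option smirk: why multifactor stochastic volatility models work so well. \emph{Management Sci.} 55
(2009), 1914--1932.
\bibitem{dRC} M. du Roy de Chaumaray. Weighted least squares estimation for the subcritical Heston
process. arXiv:1509.09167.
\bibitem{GK} P. Glasserman and K.-K. Kim. Moment explosions and stationary distributions in affine
diffusion models. \emph{Math. Finance} 20 (2010), 1--33.
\bibitem{Heston} S. L. Heston. A closed-form solution for options with stochastic volatility with
applications to bond and currency options. \emph{Rev. Financ. Stud.} 6 (1993), 327--343.
\bibitem{JKR} P. Jin, J. Kremer and B. R\"udiger. Existence of limiting distribution for affine
processes. \emph{J. Math. Anal. Appl.} 486 (2020), 123912.
\bibitem{Knott} M. Knott. On the minimum efficiency of least squares. \emph{Biometrika} 62 (1975),
129--132.
\bibitem{OR} L. Overbeck and T. Ryd\'en. Estimation in the Cox--Ingersoll--Ross model.
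\emph{Econometric Theory} 13 (1997), 430--461.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}.
Springer, 1996.
\end{thebibliography}

\end{document}
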